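# WHEN THE BROYDEN PRECONDITIONER FOR NEWTON'S METHOD BECOMES EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden updates along the steps of Newton's method give preconditioners $P_k$ for the Jacobians $J_k$. We determine when $\|I-P_kJ_k\|\to0$. Consider a smooth system of $n\ge2$ equations with a regular root and a generic second derivative there, and let the Newton equations be solved exactly. The preconditioners become exact, for almost every starting point near the root and every initial matrix, if and only if an explicit map of the unit sphere has no attracting cycle of period less than $n$. Both cases occur on open sets of problems in every dimension. No independence of the steps is assumed.

For large systems with Gaussian second derivatives and a well-conditioned Jacobian, started sufficiently near the root, $O(n\log n)$ updates reduce the initial matrix error by any fixed power of $n$ with high probability. For Bratu problems with a Stieltjes Jacobian, exactness fails for almost all initial matrices and nearby starting points. A second-order random perturbation of the steps gives exactness almost surely near any regular root with Lipschitz Jacobian, and keeps quadratic convergence. All results are in exact arithmetic.

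**Key words.** Broyden update, Newton's method, updating preconditioners, convergence of quasi-Newton matrices, quadratic maps

**AMS subject classifications.** 65F08, 65H10, 37N30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$, and write $F_k=F(x_k)$, $J_k=J(x_k)$. To find a root $x^*$ of $F$, Newton's method computes

$$J_ks_k=-F_k,\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

If these linear systems are solved by a Krylov method, each needs a preconditioner. Bergamaschi, Bru, Martínez and Putti [1] proposed to take $P_k=B_k^{-1}$, where $B_0$ is, for instance, an incomplete factorization, and

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad y_k=F_{k+1}-F_k. \tag{1.2}$$

They proved that $\|I-P_kJ_k\|$ stays small when $x_0$ is near $x^*$ and $B_0$ is near $J_*=J(x^*)$. The frozen choice $B_k=B_0$ has the same property, so this does not show that the updates improve a preconditioner. The ideal behavior named in [1] is

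$$\|I-P_kJ_k\|\to0. \tag{1.3}$$

In this paper we decide when (1.3) holds. The answer is governed by the maps

$$Q(v)=\tfrac12J_*^{-1}F''(x^*)(v,v),\qquad T(v)=\frac{Q(v)}{\|Q(v)\|}\quad(\|v\|=1). \tag{1.4}$$

Suppose that $F$ is smooth, $J_*$ is nonsingular, and $Q$ lies outside a certain proper algebraic set. We prove that (1.3) holds for every $B_0$ and almost every $x_0$ near $x^*$ precisely when $T$ has no attracting cycle of period less than $n$. The main step is to show that any $2n-1$ consecutive points of an orbit of $T$ span $\mathbb R^n$, unless the orbit has landed on a cycle of period less than $n$.

The theory of secant preconditioners of J. M. Martínez [12] concerns the convergence of the iterates, for which (1.3) is not needed. Convergence of quasi-Newton matrices to the true derivative is classically derived from uniform linear independence of the steps; see Moré and Trangenstein [13] and Conn, Gould and Toint [4]. This is an assumption on the computed sequence, and it can fail for Broyden's own method [11]. It can be enforced by inserting special steps, as Powell did [14], or avoided by sampling the derivative in additional random directions [6, 10]. We are not aware of an earlier criterion for (1.1)–(1.2) in terms of $F$ alone.

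The map induced on directions at a superattracting fixed point was studied by Hubbard and Papadopol [7]. The closest result to our spanning property is Fakhruddin's theorem [5] that infinite orbits of a generic endomorphism of projective space, of degree at least two, are Zariski dense. We give an independent, elementary argument, which provides an explicit number of steps and also treats finite orbits.

Our results describe the long-run behavior of the update. Since $B_k-B_0$ has rank at most $k$, a general $B_0$ cannot be corrected in fewer than $n$ steps. For large $n$ this is far more than a single Newton solve takes in floating point arithmetic.

Section 2 relates the update to $T$, and Section 3 proves the criterion. Section 4 describes a modification that achieves (1.3) without any condition on $Q$. Section 5 analyzes two model problems, and Section 6 collects the conclusions.

## 2. The Broyden update along Newton directions

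Throughout, $n\ge2$, $F(x^*)=0$, and $J_*$ is nonsingular. Except in Section 4, $F$ is $C^\infty$ near $x^*$. Unmarked norms are Euclidean or spectral, and $S$ is the unit sphere. Put

$$e_k=x_k-x^*,\qquad u_k=\frac{e_k}{\|e_k\|},\qquad d_k=\frac{s_k}{\|s_k\|},\qquad E_k=B_k-J_*.$$

Formula (1.2) makes sense even if $B_k$ is singular. We say that the preconditioner *becomes exact* if $E_k\to0$. When $x_k\to x^*$, this is equivalent to $B_k$ being nonsingular for large $k$ and satisfying (1.3).

Let $\gamma$ be a Lipschitz constant of $J$ near $x^*$. As in [1, Lemma 3.1], formula (1.2) gives

$$E_{k+1}=E_k(I-d_kd_k^T)+\Delta_k,\qquad \|\Delta_k\|\le\frac\gamma2(\|e_k\|+\|e_{k+1}\|), \tag{2.1}$$

where $\Delta_k=(y_k-J_*s_k)s_k^T/s_k^Ts_k$. Therefore

$$E_k=E_0\Pi_{0,k}+\sum_{j<k}\Delta_j\Pi_{j+1,k},\qquad \Pi_{j,k}=(I-d_jd_j^T)\cdots(I-d_{k-1}d_{k-1}^T), \tag{2.2}$$

with $\Pi_{k,k}=I$. We need a familiar property of such products.

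LEMMA 2.1. *If the unit vectors $v_0,\dots,v_m$ span $W$, then the restriction of $(I-v_0v_0^T)\cdots(I-v_mv_m^T)$ to $W$ has norm less than one.*

*Proof.* An orthogonal projector that preserves the length of a vector leaves it unchanged. A vector whose length is preserved by the product is thus orthogonal to every $v_i$. The claim follows by compactness. □

Taylor expansion of the Newton map $\mathcal N(x)=x-J(x)^{-1}F(x)$ gives

$$\mathcal N(x^*+e)-x^*=Q(e)+O(\|e\|^3). \tag{2.3}$$

Suppose that $Q$ has no zero on $S$. Then $T:S\to S$ is smooth, and a Newton sequence tending to $x^*$, without reaching it, satisfies

$$u_{k+1}=T(u_k)+O(\|e_k\|),\qquad d_k=-u_k+O(\|e_k\|). \tag{2.4}$$

For inexact steps with $\|J_ks_k+F_k\|=o(\|F_k\|^2)$, the convergence is still quadratic, and (2.4) holds with remainders $o(1)$.

An *orbit segment* is a tuple $(v_0,\dots,v_m)$ with $v_{i+1}=T(v_i)$. A *cycle of period $p$* consists of $p$ distinct points permuted cyclically by $T$. It is *short* if $p<n$. Its *spectral radius* is that of the derivative of $T^p$, on the tangent space of $S$, at any of its points. It is *attracting* if this radius is less than one. We write $Z$ for the union of the short cycles. The directions *tend to a cycle* if $u_k-z_k\to0$ for points $z_k$ of the cycle with $z_{k+1}=T(z_k)$.

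Since $T(-v)=T(v)$, no two points of a cycle are parallel. For the same reason, if $v_i=\pm v_j$ with $i<j$ in an orbit segment, then $v_{i+1},\dots,v_j$ run through a whole cycle.

## 3. Convergence analysis

Let $\mathcal Q$ be the space of maps $\mathbb R^n\to\mathbb R^n$ whose components are quadratic forms, and let $L=\dim\mathcal Q$. We use the following facts about semialgebraic sets and maps [2, Sections 2.8 and 9.3].

- Taking an image does not increase dimension.
- If the image has dimension $a$ and all nonempty fibers have dimension at most $b$, the domain has dimension at most $a+b$. The same holds with "at least" in both places.
- A set of dimension zero is finite.
- A subset of $\mathbb R^L$ has dimension less than $L$ if and only if it has empty interior. It then lies in the zero set of a nonzero polynomial.

Call a tuple of unit vectors *free* if the matrices $v_iv_i^T$ are linearly independent. On a free tuple, the values of $Q\in\mathcal Q$ can be prescribed arbitrarily.

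The tuples in $S^m$ that span a space of dimension $d$ depend on at most $d(n-d)+m(d-1)$ parameters. Their codimension is therefore at least

$$(m-d)(n-d). \tag{3.1}$$

The first lemma shows that short tuples are rarely not free. Its first step is a classical fact about points and quadrics, related to Castelnuovo's lemma.

LEMMA 3.1. *Let $n\ge4$ and $l\le2n-2$. The tuples of pairwise nonparallel vectors in $S^l$ that are not free form a set of codimension at least $n$.*

*Proof.* Take a relation $\sum c_iv_iv_i^T=0$, and keep only the $m$ vectors with $c_i\ne0$. There are finitely many choices of indices, so we may fix one. Let $V$ have these vectors as columns, and let $d$ be its rank.

Since $V\operatorname{diag}(c)V^T=0$, the $d$-dimensional range of $\operatorname{diag}(c)V^T$ lies in $\ker V$. Thus $m\ge2d$, and $d\le n-1$. Also $d\ge2$, because the vectors are not parallel.

If $d\le n-2$, then (3.1) is at least $d(n-d)\ge2(n-2)\ge n$.

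If $d=n-1$, then $m=2n-2$ and the vectors lie in a hyperplane $H$. The matrices $vv^T$ with $v\in H$ span a space of dimension $n(n-1)/2\ge2n-2$. Hence the Gram determinant of the $v_iv_i^T$ is a nonzero analytic function on the connected manifold $(S\cap H)^m$, and its zero set has dimension at most $m(n-2)-1$. Adding $n-1$ parameters for $H$ gives codimension at least $m-(n-1)+1=n$. □

The next lemma contains all that we need to know about a typical $Q$.

LEMMA 3.2. *There is a nonzero polynomial on $\mathcal Q$ such that every $Q$ outside its zero set has the following properties.*

*(G1) $Q$ has no zero on $S$, and neither $\det Q'(v)$ nor $v^TQ(v)$ vanishes identically.*

*(G2) Every orbit segment $(v_0,\dots,v_{2n-2})$ with $v_{2n-2}\notin Z$ spans $\mathbb R^n$.*

*(G3) There are finitely many short cycles. The points of each are linearly independent, and none has spectral radius one.*

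*Proof.* We discard finitely many semialgebraic subsets of $\mathcal Q$ of dimension less than $L$.

The pairs $(Q,v)\in\mathcal Q\times S$ with $Q(v)=0$ form a set of dimension $(n-1)+(L-n)<L$. The other two conditions in (G1) fail on algebraic sets, which are proper because $Q(v)=(v_1^2,\dots,v_n^2)$ satisfies both. This gives (G1).

Let $X\subset S^{m+1}$ be a semialgebraic set of tuples whose first $m$ vectors are free. For a fixed tuple, the requirements $Q(v_i)\in\mathbb Rv_{i+1}$, $0\le i<m$, are $m(n-1)$ independent linear conditions on $Q$. The maps having an orbit segment in $X$ therefore form a set of dimension at most

$$L-m(n-1)+\dim X=L+n-1-\operatorname{codim}X. \tag{3.2}$$

We may discard these maps whenever $\operatorname{codim}X\ge n$.

Suppose first that $n\ge4$. We use (3.2) three times.

1. Every orbit segment of at most $2n-2$ pairwise nonparallel points may be assumed free. Otherwise its shortest initial part that is not free belongs, by Lemma 3.1, to a set $X$ of codimension at least $n$.
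2. Every orbit segment of $2n-1$ pairwise nonparallel points may be assumed to span $\mathbb R^n$. Its first $2n-2$ points are free by item 1, and failure to span has codimension at least $n$ by (3.1).
3. Every cycle of period $p\le2n-2$ may be assumed to have rank $\min(p,n)$. Its points are free by item 1. The condition $v_p=v_0$ has codimension $n-1$, and a smaller rank adds at least one.

If the points in (G2) are pairwise nonparallel, item 2 applies. Otherwise the segment contains a whole cycle of period $p\le2n-2$ and ends on it. Since $v_{2n-2}\notin Z$, we have $p\ge n$, and item 3 applies. Item 3 also gives the linear independence in (G3).

For $n\le3$ a short cycle has at most two points, so they are independent. For $n=2$, a segment that does not span consists of parallel vectors and ends at a fixed point. For $n=3$, let $v_0,\dots,v_4$ lie in a plane $H=w^\perp$. If two of $v_0,v_1,v_2$ are parallel, then $v_4\in Z$. Otherwise the quadratic form $w^TQ$ vanishes on three lines of $H$, and hence on $H$. This imposes three conditions on $Q$, while $H$ has two parameters, so these maps can be discarded. Thus (G2) holds for every $n$.

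To finish (G3), fix $p<n$. Let $\mathcal I_p$ consist of the tuples $(Q,v_0,\dots,v_{p-1})$ in which the $v_i\in S$ are independent and $Q(v_i)$ is a positive multiple of $v_{i+1}$, with indices modulo $p$. For fixed $v_i$, the admissible $Q$ form an open subset of a linear space of dimension $L-p(n-1)$. Hence $\dim\mathcal I_p\le L$, and the maps with infinitely many such cycles form a set of dimension less than $L$.

Keep the $v_i$ fixed, and choose a linear form $\ell$ with $\ell(v_0)=1$ and $\ell(v_i)=0$ for $i\ne0$. For small $t$, the map

$$Q_t(v)=Q(v)+t\,\ell(v)^2Q(v_0)$$

has the same cycle. We have

$$T'(v_i)=\frac{(I-v_{i+1}v_{i+1}^T)Q'(v_i)}{\|Q(v_i)\|}.$$

Passing to $Q_t$ divides $T'(v_0)$ by $1+t$ and leaves the other factors unchanged. So it divides the spectral radius by $1+t$. The semialgebraic condition that this radius equal one thus defines a set with empty interior in each fiber. It defines a subset of $\mathcal I_p$ of dimension less than $L$, whose projection we discard. □

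We call $Q$ *generic* if it satisfies (G1)–(G3). For any given $J_*$, this excludes only second derivatives $F''(x^*)$ in a proper algebraic set. Structured problems may lie in that set.

We can now bound the error along every convergent sequence, including sufficiently accurate inexact ones.

THEOREM 3.3. *Let $Q$ be generic. Suppose that $x_k\to x^*$, that $e_k$ and $s_k$ never vanish, and that $\|J_ks_k+F_k\|=o(\|F_k\|^2)$. Fix $\varepsilon>0$, and let $\nu_k$ be the number of indices $j<k$ with $\operatorname{dist}(u_j,Z)\ge\varepsilon$. Then*

$$\|E_k\|\le C(1+\|E_0\|)\,q^{\nu_k},$$

*where $q<1$ depends only on $Q$ and $\varepsilon$, and $C$ depends only on $F$, $\varepsilon$ and the sequence $\{x_k\}$. In particular, the preconditioner becomes exact unless the directions tend to a short cycle.*

*Proof.* The orbit segments of $2n-1$ points that end at distance at least $\varepsilon/2$ from $Z$ form a compact set. By (G2) and Lemma 2.1, the corresponding products of projectors have norm at most some $q_1<1$.

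By (2.4), the vectors $u_{j-2n+2},\dots,u_j$ differ by $o(1)$ from an orbit segment, and so do $-d_{j-2n+2},\dots,-d_j$. Hence every sufficiently large $j$ with $\operatorname{dist}(u_j,Z)\ge\varepsilon$ satisfies

$$\|\Pi_{j-2n+2,\,j+1}\|\le q_2:=(1+q_1)/2.$$

Consider the indices counted by $\nu_k-\nu_i$. Discard a bounded number at the beginning, and take every $(2n-1)$st of the rest. The resulting blocks of factors are disjoint and contained in $\Pi_{i,k}$. Thus

$$\|\Pi_{i,k}\|\le C_1q^{\nu_k-\nu_i},\qquad q=\max\{q_2^{1/(2n-1)},\,2/3\}.$$

Quadratic convergence gives $\|\Delta_j\|\le C_2\,2^{-j}$. Since $\nu_i\le i$ and $2q>1$, the bound follows from (2.2).

If $E_k\not\to0$, then $\nu_k$ is bounded for every $\varepsilon$, so $\operatorname{dist}(u_k,Z)\to0$. The set $Z$ is finite and invariant. By (2.4), the points $z_k\in Z$ nearest to $u_k$ eventually satisfy $z_{k+1}=T(z_k)$. □

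It remains to see which cycles can capture the directions. From here to the end of the section the Newton steps are exact. The proof of part (b) below follows the standard stable manifold argument, used for example in [9]. We include it because $\mathcal N$ is not invertible.

LEMMA 3.4. *Let $Q$ satisfy (G1). There is a ball $U$ centered at $x^*$ such that Newton's method converges to $x^*$, without terminating, from every other point of $U$, and the following hold.*

*(a) For almost every $x_0\in U$, $d_k^Td_{k+1}\ne0$ for all $k$.*

*(b) The directions tend to a given cycle of spectral radius greater than one only for a null set of $x_0\in U$.*

*(c) The directions tend to a given attracting cycle for all $x_0$ in some nonempty open subset of $U$. Whenever they tend to it, they do so geometrically.*

*Proof.* Take $x^*=0$. By (2.3) and (G1), $0<\|\mathcal N(x)\|\le\|x\|/2$ for small $x\ne0$.

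Suppose that a smooth function satisfies $h(x)=h_m(x)+O(\|x\|^{m+1})$, where $h_m$ is a nonzero form of degree $m$. Choose $a$ with $h_m(a)\ne0$. The $m$th derivative of $h$ in direction $a$ has no zero in a small ball. By Rolle's theorem, $h$ has at most $m$ zeros on each chord parallel to $a$, so its zero set in the ball is null.

This applies to $\det\mathcal N'(x)$, whose leading form is $\det Q'(x)$. Thus $\mathcal N$ is a local diffeomorphism off a null subset of $U$, and preimages in $U$ of null sets are null. It also applies to

$$(\mathcal N(x)-x)^T\big(\mathcal N(\mathcal N(x))-\mathcal N(x)\big)=x^TQ(x)+O(\|x\|^4).$$

Taking all iterated preimages of this zero set proves (a).

Write $\mathcal N(rv)=r^2R(r,v)$, where $R$ is smooth for small real $r$ and $R(0,v)=Q(v)$. In polar coordinates $\mathcal N$ becomes

$$\Phi(r,v)=\left(r^2\|R(r,v)\|,\ \frac{R(r,v)}{\|R(r,v)\|}\right),$$

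which is smooth across $r=0$. If $z$ has period $p$, then $(0,z)$ is fixed by $\Phi^p$. The derivative $D$ of $\Phi^p$ there is block triangular, with diagonal blocks $0$ and $(T^p)'(z)$. For an attracting cycle, $\Phi^p$ is therefore a local contraction in a suitable norm. This proves (c).

For (b), work in a chart and split the space into the invariant subspaces $X_1\ne\{0\}$ and $X_2$ of $D$ that belong to eigenvalues of modulus $>1$ and $\le1$. Choose norms and $\beta>0$ such that

$$\|Da\|\ge(1+3\beta)\|a\|\quad(a\in X_1),\qquad \|Db\|\le(1+\beta)\|b\|\quad(b\in X_2).$$

Use the maximum of these norms on the sum. On a small closed ball $K$ about the fixed point, $\Phi^p-D$ is $\beta$-Lipschitz. If two points of $K$ differ by $(a,b)$ with $\|a\|\ge\|b\|$, their images differ by $(a',b')$ with

$$\|a'\|\ge(1+2\beta)\|a\|\ge\|b'\|.$$

Two such distinct points cannot both stay in $K$ forever. The closed set of points that do stay meets each translate of $X_1$ at most once, so it is null by Fubini's theorem. A Newton sequence whose directions tend to the cycle has an iterate in this set. Polar coordinates preserve null sets for $r>0$, and taking preimages under $\mathcal N$ proves (b). □

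The following theorem is our main result.

THEOREM 3.5. *Let $Q$ be generic, and let $x_k$ and $B_k$ be given by (1.1)–(1.2). There is a ball $U$ centered at $x^*$ such that, for almost every $x_0\in U$, the matrices $B_k$ converge for every $B_0$, and exactly one of the following holds.*

*(i) The limit is $J_*$ for every $B_0$.*

*(ii) The directions tend to an attracting cycle of period $p<n$, which spans a subspace $W$ of dimension $p$. The limit $B_\infty$ agrees with $J_*$ on $W$ for every $B_0$, and $\ker(B_\infty-J_*)=W$ for almost every $B_0$.*

*Consequently, (1.3) holds for almost every $x_0\in U$ and every $B_0$ if and only if $T$ has no attracting cycle of period less than $n$.*

*Proof.* Take $U$ from Lemma 3.4. Remove the null set of part (a), and those of part (b) for the finitely many short cycles of spectral radius greater than one. If the directions do not tend to a short cycle, Theorem 3.3 gives (i).

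Otherwise the cycle is attracting, by (G3). Lemma 3.4(c) and (2.4) give $\sum\|d_k+z_k\|<\infty$. Let $\Theta$ and $\Theta^\perp$ be the orthogonal projectors onto $W$ and $W^\perp$. By (2.1), the sequence $E_k$ is bounded and

$$\|(E_{k+1}-E_k)\Theta^\perp\|\le\|E_k\|\,\|\Theta^\perp d_k\|+\|\Delta_k\|.$$

The right side is summable, so $E_k\Theta^\perp$ converges. The projectors $I-z_jz_j^T$ commute with $\Theta$, and any $p$ consecutive $z_j$ span $W$. By Lemma 2.1 there is $q<1$ with

$$\|E_{k+p}\Theta\|\le q\|E_k\Theta\|+o(1).$$

Hence $E_k$ converges to a matrix $E_\infty$ that vanishes on $W$. The same argument, with $\Delta_k=0$, shows that each $\Pi_{j,\infty}=\lim_k\Pi_{j,k}$ exists.

We claim that $\Pi_{0,\infty}$ is injective on $W^\perp$. For large $j$,

$$\|(\Pi_{j,\infty}-I)\Theta^\perp\|\le\sum_{i\ge j}\|\Theta^\perp d_i\|<1,$$

so $\Pi_{j,\infty}$ maps $W^\perp$ injectively into $d_j^\perp$. Since $d_i^Td_{i+1}\ne0$, each $I-d_id_i^T$ maps $d_{i+1}^\perp$ injectively into $d_i^\perp$. This proves the claim.

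By (2.2), $E_\infty$ equals $E_0\Pi_{0,\infty}$ plus a matrix independent of $B_0$. Thus $B_0\mapsto E_\infty|_{W^\perp}$ is an affine surjection onto the linear maps $W^\perp\to\mathbb R^n$. Almost all such maps are injective, which proves (ii). Since $W\ne\mathbb R^n$, the two cases exclude each other. The last assertion follows from Lemma 3.4(c). □

Neither side of the criterion is exceptional.

THEOREM 3.6. *For every $n\ge2$, there is a nonempty open set of generic $Q$ with no attracting short cycle, and a nonempty open set of generic $Q$ with one.*

*Proof.* By Lemma 3.2, it is enough to find the two open sets without requiring genericity. For $Q(v)=(v_1^2,\dots,v_n^2)$, the first coordinate vector is a fixed point with derivative zero. An attracting fixed point persists under small changes of $Q$.

Now consider the condition that $Q$ have no zero on $S$ and that every short cycle have spectral radius greater than one. It is open, by compactness of $S$ and continuity of the spectral radius. We give an example in each dimension.

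For $n=2m$, identify $\mathbb R^n$ with $\mathbb C^m$ and put $Q(z)=(z_1^2,\dots,z_m^2)$. Along a cycle of period $p$, some $z_i$ is nonzero. Its argument is a submersion to the circle, and $T$ doubles it. Hence $(T^p)'$ has the eigenvalue $2^p$.

For $n=2m+1$, put

$$Q(z,t)=(z_1^2-2t^2,\ z_2^2,\dots,z_m^2,\ t^2),\qquad (z,t)\in\mathbb C^m\times\mathbb R.$$

The invariant sphere $t=0$ is covered by the even case. For $t\ne0$, the submersion $\zeta=z_1/t$ is transformed by $\zeta\mapsto\zeta^2-2$. The substitution $\zeta=w+1/w$ turns this into $w\mapsto w^2$. It follows that the derivative of the $p$th iterate, at any of its fixed points, has modulus $2^p$, or $4^p$ if $\zeta=2$. Again every cycle has spectral radius greater than one. □

REMARK 3.7. *Every pair $(J_*,Q)$ occurs, as $F(x)=J_*(x+Q(x))$ shows. For every nonsingular $J_*$, therefore, the unmodified update becomes exact from an arbitrary $B_0$, for an open set of second derivatives and almost every nearby $x_0$.*

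## 4. Notes on implementation

A step can be changed by $O(\|F_k\|^2)$ without losing quadratic convergence. A change of this size is already enough to affect the direction of the next step. This gives a way to achieve (1.3) for any $Q$. The analysis is that of randomized updates [6], but no evaluation of $F$ or $J$ is spent on the random direction.

PERTURBED NEWTON–BROYDEN ALGORITHM

Input: $x_0$, $B_0$, $\eta\ge0$, $\tau>0$. For $k=0,1,\dots$:

1. Find $\hat s_k$ with $\|J_k\hat s_k+F_k\|\le\eta\|F_k\|^2$.
2. Draw $\xi_k$ uniformly from $S$, independently of all earlier data.
3. Set $s_k=\hat s_k+\tau\|F_k\|^2\xi_k$ and $x_{k+1}=x_k+s_k$.
4. Update $B_k$ by (1.2).

Step 1 may use any solver, for example a Krylov method preconditioned by $B_k^{-1}$ when this inverse exists.

THEOREM 4.1. *Let $J$ be Lipschitz continuous near $x^*$. For $x_0\ne x^*$ sufficiently near $x^*$ and every $B_0$, the iterates converge quadratically to $x^*$. Moreover $\mathbb E\|E_k\|\le Cq^k$ for some $C$ and $q<1$, and the preconditioner becomes exact almost surely.*

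*Proof.* The usual estimate for Newton's method and the residual test give a constant $\beta$ such that

$$e_{k+1}=\|F_k\|^2(b_k+\tau\xi_k),\qquad\|b_k\|\le\beta,$$

where $b_k$ is determined before $\xi_k$ is drawn. So the convergence is quadratic, $\|e_k\|\le2^{-k}\|e_0\|$, and almost surely no $e_k$ vanishes. Conditionally on the earlier data,

$$\mathbb E\,u_{k+1}u_{k+1}^T\succeq\frac{b_kb_k^T+\tau^2I/n}{(\beta+\tau)^2}\succeq\theta I,\qquad\theta=\frac{\tau^2}{n(\beta+\tau)^2}\le\frac12.$$

Let $\widetilde\Pi_{j,k}$ be $\Pi_{j,k}$ with each $d_i$ replaced by $u_i$. For any matrix $X$ and unit vector $u$,

$$\|X(I-uu^T)\|_F^2=\|X\|_F^2-\|Xu\|^2. \tag{4.1}$$

Hence $\mathbb E\|\widetilde\Pi_{j,k}\|_F^2\le n(1-\theta)^{k-j-1}$.

The matrices $E_k$ are bounded by a deterministic constant, and $d_k=-u_k+O(\|e_k\|)$. So (2.2) also holds with $\widetilde\Pi$ in place of $\Pi$, and with remainders $\Delta_j$ of norm at most $C_12^{-j}$. Summation gives the bound with $q=\sqrt{1-\theta}>1/2$. Since $\sum\mathbb E\|E_k\|<\infty$, we have $E_k\to0$ almost surely. □

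## 5. Two model problems

We return to the unmodified iteration (1.1)–(1.2).

### 5.1. Example 1: the Bratu problem

Let $F(x)=Ax+\varphi(x)$, where the $i$th component of $\varphi$ is a smooth function $\varphi_i$ of the $i$th coordinate. The test problems in [1] have this form, with $\varphi_i(t)=-\lambda e^t$. We assume that $J_*$ is symmetric positive definite and that $J_*^{-1}$ has nonnegative entries. This holds whenever $J_*$ is a Stieltjes matrix, for instance with the standard finite difference Laplacian and $\lambda<0$. Genericity is not assumed.

THEOREM 5.1. *Under these assumptions, let the numbers $\varphi_i''(x_i^*)$ be nonzero and of one sign. For almost every $x_0$ near $x^*$ there is $c>0$ such that any two sequences generated by (1.2) satisfy*

$$\|B_k-\widetilde B_k\|\ge c\,\|B_1-\widetilde B_1\|\qquad(k\ge1).$$

*The matrices $B_0$ for which the preconditioner becomes exact therefore lie in an affine subspace of $\mathbb R^{n\times n}$ of dimension $n$.*

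*Proof.* After replacing every $e_k$ by $-e_k$ if necessary, we have $Q(v)=J_*^{-1}(c_1v_1^2,\dots,c_nv_n^2)^T$ with $c_i>0$. This map satisfies (G1) and takes nonnegative values. We use the convexity argument known for the tensor power method [8].

Let $\|\cdot\|_*$ be the norm induced by $J_*$, and put

$$\widehat T(v)=\frac{Q(v)}{\|Q(v)\|_*},\qquad\Psi(v)=\frac13\sum_ic_i|v_i|^3.$$

The function $\Psi$ is convex. At $v\ge0$, its gradient in the $J_*$ inner product is $Q(v)$. For $v\ge0$ with $\|v\|_*=1$, therefore,

$$\Psi(\widehat T(v))-\Psi(v)\ge\langle Q(v),\widehat T(v)-v\rangle_*=\tfrac12\|Q(v)\|_*\,\|\widehat T(v)-v\|_*^2. \tag{5.1}$$

The vectors $w_{k+1}=\widehat T(e_k)$ are nonnegative. By (2.3),

$$\frac{e_{k+1}}{\|e_{k+1}\|_*}=w_{k+1}+O(\|e_k\|),\qquad w_{k+2}=\widehat T(w_{k+1})+O(\|e_k\|).$$

The remainders are summable. On the unit sphere of $\|\cdot\|_*$, the function $\Psi$ is bounded and Lipschitz, and $\|Q\|_*$ is bounded away from zero. Summing (5.1) gives $\sum\|w_{k+1}-w_k\|^2<\infty$, and hence $\sum\|d_{k+1}-d_k\|^2<\infty$. By Lemma 3.4(a), for almost every $x_0$,

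$$c:=\prod_{k\ge0}|d_k^Td_{k+1}|>0.$$

The projector $I-d_id_i^T$ maps $d_{i+1}^\perp$ onto $d_i^\perp$, with smallest singular value $|d_i^Td_{i+1}|$. So $\Pi_{0,k}$ maps $d_{k-1}^\perp$ onto $d_0^\perp$, and the inverse has norm at most $1/c$. The inequality now follows from

$$B_k-\widetilde B_k=(B_1-\widetilde B_1)\Pi_{0,k},\qquad B_1-\widetilde B_1=(B_0-\widetilde B_0)(I-d_0d_0^T).$$

If both sequences tend to $J_*$, then $B_1=\widetilde B_1$. This means that $B_0-\widetilde B_0=ad_0^T$ for some $a\in\mathbb R^n$. □

### 5.2. Example 2: Gaussian second derivatives

Let $g_{ijl}$ be independent standard normal variables. For a symmetric matrix $X$, define $G(X)\in\mathbb R^n$ by $G(X)_i=\sum_{j,l}g_{ijl}X_{jl}$. We take

$$Q(v)=M\,G(vv^T),$$

where $M$ is a fixed nonsingular matrix. The choice $M=\frac12J_*^{-1}$ describes a Gaussian $F''(x^*)$. The choice $M=I$ describes a Gaussian $Q$ with arbitrary $J_*$.

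We show that Newton's own steps attain the rate guaranteed for independent random projections by Strohmer and Vershynin [15]. The proof uses Gaussian conditioning, as in Bolthausen [3] and in the analysis of tensor power iteration by Wu and Zhou [17].

THEOREM 5.2. *Fix $\kappa\ge1$ and $0<\varepsilon<1$, and let $n$ be sufficiently large. Suppose that $\|M\|\,\|M^{-1}\|\le\kappa$, fix $v_0\in S$, and put*

$$\theta=\frac{1-\varepsilon}{\|M^{-1}\|^2\|M\|_F^2}\ge\frac{1-\varepsilon}{\kappa^2n}.$$

*With probability at least $1-2/n$, the following holds for every smooth $F$ with this $Q$ and every $B_0$. If $x_0=x^*+tv_0$, then for $1\le k\le n^{6/5}$,*

$$\limsup_{t\downarrow0}\ \sup_{l\ge k}\|B_l-J_*\|\le n\,e^{-\theta(k-1)/2}\,\|B_0-J_*\|.$$

*Proof.* Almost surely $Q$ has no zero on $S$. Put $v_{j+1}=T(v_j)$ and

$$\omega_j=\|(I-v_0v_0^T)\cdots(I-v_jv_j^T)\|_F^2.$$

As $t\downarrow0$, we have $d_j\to-v_j$ for each $j$, and $\sum\|\Delta_j\|\to0$. By (2.2), it suffices to prove

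$$\omega_j\le n^2(1-\theta)^j\qquad\text{for }0\le j<N:=\lfloor n^{6/5}\rfloor. \tag{5.2}$$

Scaling $M$ does not change $T$, so assume $\|M^{-1}\|=1$. Constants below depend only on $\kappa$.

*Conditioning.* Apply Gram–Schmidt to the matrices $v_jv_j^T$ in the Frobenius inner product:

$$v_jv_j^T=Y_j+\sigma_jX_j,\qquad Y_j\in\operatorname{span}(X_0,\dots,X_{j-1}).$$

Here the $X_j$ are orthonormal symmetric matrices, and $\sigma_j=(1-a_j^2)^{1/2}$ with $a_j=\|Y_j\|_F$. If $\sigma_j=0$, choose $X_j$ by any fixed measurable rule.

Put $g_j=G(X_j)$, and let $\mathcal F_j$ be generated by $g_0,\dots,g_{j-1}$. Then $v_j$, $X_j$ and $b_j:=MG(Y_j)$ are $\mathcal F_j$-measurable. Since $X_j$ is orthogonal to its predecessors, the $g_j$ are independent standard Gaussian vectors. With $h_j=Mg_j$,

$$z_j:=Q(v_j)=b_j+\sigma_jh_j,\qquad v_{j+1}=z_j/\|z_j\|.$$

Let $\rho=n^{1/50}$. With probability at least $1-1/n$, the following hold for all $i\le j<N$:

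$$\begin{gathered}\|g_j\|\ge0.9\sqrt n,\qquad\|[g_0,\dots,g_{N-1}]\|\le3\sqrt N,\\ |h_j^TX_ih_j-\operatorname{tr}(X_iMM^T)|\le\rho,\qquad|h_j^TX_ib_j|\le\rho\|X_ib_j\|.\end{gathered} \tag{5.3}$$

Indeed, each bound in the first line fails with probability $O(e^{-cn})$, by the standard norm estimates for Gaussian vectors and matrices [16]. For the second line, condition on $\mathcal F_j$ and use the Gaussian tail bound and the Hanson–Wright inequality [16, Theorem 6.2.1]. The latter gives $\Pr(|g^TKg-\operatorname{tr}K|>\rho)\le2e^{-c\rho}$ when $\|K\|_F\le\kappa^2$. A union bound over $O(N^2)$ events proves (5.3).

*The influence of the past is small.* We claim that (5.3) implies $a_j\le n^{-3/8}$ for all $j<N$. We have $a_0=0$. Assume the bound up to index $j$. Then, for $i\le j$,

$$\|b_i\|\le3\kappa\sqrt N\,a_i=O(n^{9/40}),\qquad\|z_i\|\ge\sqrt n/2. \tag{5.4}$$

The matrix $V=[v_0,\dots,v_j]$ therefore satisfies

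$$\|V\|\le1+\frac2{\sqrt n}\Big(\sqrt N\max_{i\le j}\|b_i\|+3\kappa\sqrt N\Big)=O(n^{13/40}).$$

Since $X_i=(v_iv_i^T-Y_i)/\sigma_i$, it follows that

$$\Big(\sum_{i\le j}\|X_ib_j\|^2\Big)^{1/2}\le2\big(\|V\|+\sqrt N\,n^{-3/8}\big)\|b_j\|=O(n^{11/20}).$$

Expand $z_j=b_j+\sigma_jh_j$, and use Bessel's inequality and (5.3). This gives

$$\|z_j\|^2a_{j+1}=\Big(\sum_{i\le j}(z_j^TX_iz_j)^2\Big)^{1/2}\le\|b_j\|^2+O(\rho n^{11/20})+\|MM^T\|_F+\rho\sqrt N=O(n^{0.62}).$$

Thus $a_{j+1}=O(n^{-0.38})\le n^{-3/8}$ for large $n$, and the claim follows.

*Contraction.* Let $j^*$ be the first index at which $a_j>n^{-3/8}$ or $\|b_j\|>n^{1/4}$, with $j^*=N$ if there is none below $N$. This is a stopping time. By the claim and (5.4), it equals $N$ when (5.3) holds.

Condition on $\mathcal F_j$, with $j<j^*$. The variable $\|h_j\|^2$ has mean $\|M\|_F^2\ge n$ and variance $O(n)$. Hence $\|z_j\|^2\le(1+o(1))\|M\|_F^2$ outside an event of probability $o(1)$, uniformly in the conditioning.

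For a unit vector $w$, the variable $w^Tz_j$ is Gaussian. Its second moment $\mu$ is at least $\sigma_j^2=1-o(1)$, and its fourth moment is at most $3\mu^2$. By Cauchy–Schwarz, the exceptional event contributes only $o(\mu)$ to the second moment. For large $n$ we conclude that

$$\mathbb E[v_{j+1}v_{j+1}^T\mid\mathcal F_j]\succeq\theta I.$$

By (4.1), the process $\omega_j(1-\theta)^{-j}$, stopped at $j^*$, is a nonnegative supermartingale. It starts at $n-1$, so it ever exceeds $n^2$ with probability at most $1/n$. Together with (5.3), this proves (5.2). □

For $M=I$ the exponent is asymptotically that of independent uniform directions, which multiply the expected squared Frobenius norm in (4.1) by $1-1/n$. Taking $k=\lfloor n^{6/5}\rfloor$ shows that the error left in the limit, from a sufficiently close start, is at most $e^{-cn^{1/5}}$ times any given nonzero initial error, with $c>0$ depending on $\kappa$.

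## 6. Conclusions

For a generic second derivative and exact Newton steps, the matrices proposed in [1] converge from every initial matrix and almost every starting point near the root. Their limit is the true Jacobian unless the Newton directions are captured by an attracting cycle of period less than $n$. For almost every initial matrix, the limit is then exact only on the span of that cycle.

The two model problems show how different the outcomes can be. In the Bratu problem consecutive steps become parallel, and the initial matrix is never forgotten. In the Gaussian model the steps initially correct it at the rate of random directions. The perturbation of Section 4 gives exactness in both cases.

We have not proved that attracting short cycles are absent with high probability in the Gaussian model. Theorem 5.2 gives a very small limiting error there, but not necessarily zero. Restarts, and the constant forcing terms used in the experiments of [1], are also outside our analysis.

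## REFERENCES

[1] L. Bergamaschi, R. Bru, A. Martínez, and M. Putti, *Quasi-Newton preconditioners for the inexact Newton method*, Electron. Trans. Numer. Anal., 23 (2006), pp. 76–87.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014), pp. 333–366.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Convergence of quasi-Newton matrices generated by the symmetric rank one update*, Math. Programming, 50 (1991), pp. 177–195.

[5] N. Fakhruddin, *The algebraic dynamics of generic endomorphisms of $\mathbb P^n$*, Algebra Number Theory, 8 (2014), pp. 587–608.

[6] R. M. Gower and P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1380–1409.

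[7] J. H. Hubbard and P. Papadopol, *Superattractive fixed points in $\mathbb C^n$*, Indiana Univ. Math. J., 43 (1994), pp. 321–365.

[8] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 863–884.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1246–1257.

[10] C. Liu and L. Luo, *Randomized quasi-Gauss–Newton methods for solving general nonlinear equations*, arXiv:2608.27084, 2026.

[11] F. Mannel, *Convergence properties of the Broyden-like method for mixed linear–nonlinear systems of equations*, Numer. Algorithms, 88 (2021), pp. 853–881.

[12] J. M. Martínez, *A theory of secant preconditioners*, Math. Comp., 60 (1993), pp. 681–698.

[13] J. J. Moré and J. A. Trangenstein, *On the global convergence of Broyden's method*, Math. Comp., 30 (1976), pp. 523–540.

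[14] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed., Gordon and Breach, London, 1970, pp. 87–114.

[15] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[17] Y. Wu and K. Zhou, *Sharp analysis of power iteration for tensor PCA*, J. Mach. Learn. Res., 25 (2024).
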